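# Fairness-aware Classification: Optimal Bounds and the Limits of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are often learned under convex surrogate constraints, so it matters what such constraints prove about the real risk difference. Zhang, Wu and Wu (2018) gave upper and lower bounds based on a $\psi$-transform. We determine the best possible bounds in terms of the same quantities, for all of their surrogates. The result strengthens both the classical $\psi$-transform bound and its refinement by the Bayes error. However, for each predictive function at most one of the two bounds is informative. We therefore derive a two-sided bound from three convex constraints. For every atomless distribution and every classifier, the tolerance it certifies is within a factor of three of the best that any finite system of group-wise convex constraints can certify. The proof rests on a sharp inequality, which also shows that such systems certify only nearly constant classifiers when the features are informative about the sensitive attribute.

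## 1 Introduction

In-processing methods for fair classification minimize a loss while restricting a fairness metric, such as the risk difference between two groups. The metric is built from indicator functions, which are usually replaced with convex surrogates. A guarantee for the learned classifier then requires an inequality leading from the surrogate back to the metric.

Zhang, Wu and Wu (2018, Theorem 3) proposed such inequalities, adapting Bartlett, Jordan and McAuliffe (2006) and Scott (2012). Later studies found that particular relaxations admit unfair or degenerate solutions (Lohaus, Perrot and von Luxburg 2020; Bendekgey and Sudderth 2021). Two questions are left by these works. The first is how strong a bound the same information permits. The second is what can be certified if we may choose any number of convex surrogates, separately for each group.

In this paper, we answer the first question exactly (Theorem 1) and the second up to a factor of three (Theorems 3 and 4). We show that the smallest tolerance that can be certified for a classifier $f$ is of order
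$$|\mathbb{RD}(f)|+D(\rho(f)).$$
Here $\rho(f)$ is the distance of $f$ from the constant classifiers, and $D(r)$ is the largest risk difference that can be produced inside a balanced subpopulation of size $r$. All results concern population quantities. The proofs are in the appendix.

## 2 The Fairness-aware Classification Framework

### 2.1 Risk Difference and Surrogates

Let $P$ and $Q$ be the distributions of the features in the groups $S=s^+$ and $S=s^-$, and let $p=\Pr(S=s^+)\in(0,1)$. Put $w=P-Q$ and $M=(P+Q)/2$. Define $\theta:\mathcal X\to[-1,1]$ by $dP=(1+\theta)\,dM$. Expectations without a subscript are under $M$.

A predictive function is a measurable $h:\mathcal X\to\mathbb R$. A classifier $f:\mathcal X\to\{-1,1\}$ *agrees* with $h$ if $fh\ge0$. An example is $f=\operatorname{sign}(h)$, where $\operatorname{sign}(0)=-1$. The risk difference is
$$\mathbb{RD}(f)=P(f=1)-Q(f=1)=\mathbb E[\theta f].$$
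Its extreme values are $\mathbb{RD}^\pm=\pm T$, where $T=\mathbb E|\theta|$. We assume $T>0$.

Let $\kappa$ be convex and $\delta$ concave, both differentiable at zero with positive derivative. We take $\kappa$ bounded below and $\delta$ bounded above, as the extrema in Zhang, Wu and Wu (2018) also require. Define
$$\mathbb{RD}_\kappa(h)=\mathbb E_P\,\kappa(h)+\mathbb E_Q\,\kappa(-h)-1,\qquad \mathbb{RD}_\kappa^-=\inf_h\mathbb{RD}_\kappa(h).$$
Define $\mathbb{RD}_\delta(h)$ in the same way, and let $\mathbb{RD}_\delta^+$ be its supremum. We use the normalized gaps
$$e_\kappa(h)=\tfrac12\big(\mathbb{RD}_\kappa(h)-\mathbb{RD}_\kappa^-\big),\qquad e_\delta(h)=\tfrac12\big(\mathbb{RD}_\delta^+-\mathbb{RD}_\delta(h)\big),$$
and write $d_\kappa=e_\kappa(0)$ and $d_\delta=e_\delta(0)$.

### 2.2 Previous Bounds

Let
$$C_t(\alpha)=\tfrac{1+t}2\kappa(\alpha)+\tfrac{1-t}2\kappa(-\alpha),\qquad \psi(t)=\kappa(0)-\inf_\alpha C_t(\alpha).$$
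On $[0,1]$, the function $\psi$ is continuous and convex. It vanishes at zero and is positive elsewhere. Pointwise minimization gives $d_\kappa=\mathbb E\,\psi(|\theta|)$, so $\psi(T)\le d_\kappa\le T\psi(1)$.

With $b=(\mathbb{RD}(f)+T)/2$, the bound of Bartlett, Jordan and McAuliffe (2006) reads
$$\psi(b)\le e_\kappa(h).\tag{1}$$
For the logarithmic loss, Yang et al. (2024, Theorem 2) use the Bayes error to refine it. In our notation their bound is
$$(1-T+b)\,\psi\Big(\frac b{1-T+b}\Big)\le e_\kappa(h).\tag{2}$$
Throughout, $0\cdot\psi(0/0)=0$.

The transform of Zhang, Wu and Wu (2018) is $\nu\psi(\mu/\nu)$, where $\mu=2b$ and $\nu=2+(1-2p)\mu$. Their theorem bounds it by $2e_\kappa(h)$. For $p\le1/2$, this follows from (1).

For $p>1/2$ the statement needs correction. Take $p=3/4$, $P=(3/4,1/4)$, $Q=(1/4,3/4)$, $\kappa(\alpha)=(1+\alpha)^2$ and $h=\varepsilon\theta$. The transform equals $2/3$, whereas $2e_\kappa(h)\to1/2$ as $\varepsilon\downarrow0$. The bounds below hold for every $p$.

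## 3 Optimal Bounds with Surrogate Functions

Using (1) as a fairness constraint requires both $\mathbb{RD}^-$ and $\mathbb{RD}^-_\kappa$. These two numbers also restrict the distribution of $\theta$. We begin by defining a transform that exploits this restriction.

**Definition 1.** For $b\in[0,T]$, put $a=T-b$ and
$$F_b(t)=\Big(1-\frac at\Big)\psi\Big(\frac b{1-a/t}\Big)+\frac at\,\psi(t),\qquad t\in[T,1].$$
Let $t^*$ be the largest $t$ with $F_b(t)\le d_\kappa$. It exists because $F_b$ is continuous and $F_b(T)=\psi(T)$. Set
$$\Psi_\kappa(b)=d_\kappa-a\,\frac{\psi(t^*)}{t^*}.$$
Let $\Psi_\delta$ be the transform of the convex function $\tilde\kappa(\alpha)=1-\delta(-\alpha)$.

**Theorem 1.**

(i) *If $f$ agrees with $h$, then*
$$\Psi_\kappa\Big(\frac{\mathbb{RD}(f)-\mathbb{RD}^-}2\Big)\le e_\kappa(h),\qquad \Psi_\delta\Big(\frac{\mathbb{RD}^+-\mathbb{RD}(f)}2\Big)\le e_\delta(h).$$

(ii) *Each inequality is optimal. Given any $p$, $T\in(0,1]$, $d_\kappa\in[\psi(T),T\psi(1)]$ and $b\in[0,T]$, the infimum of $e_\kappa(h)$ over all distributions and predictive functions with these values is $\Psi_\kappa(b)$. The analogous statement holds for $\delta$.*

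(iii) *The function $\Psi_\kappa$ is a convex increasing bijection from $[0,T]$ to $[0,d_\kappa]$, and*
$$\Psi_\kappa(b)\ \ge\ (1-T+b)\,\psi\Big(\frac b{1-T+b}\Big)\ \ge\ \psi(b).$$
*If $\psi$ is strictly convex and $T<1$, the second inequality is strict on $(0,T)$, and the first is strict there except at one point at most.*

Inverting the transforms gives the bounds on the risk difference.

**Corollary 2.** *If $f$ agrees with $h$, then*
$$\mathbb{RD}^+-2\Psi_\delta^{-1}\big(\min\{e_\delta(h),d_\delta\}\big)\le\mathbb{RD}(f)\le\mathbb{RD}^-+2\Psi_\kappa^{-1}\big(\min\{e_\kappa(h),d_\kappa\}\big).$$

Table 1 gives closed forms. For the hinge function, it shows that (1) cannot be improved.

| Name | $\kappa(\alpha)$ | $\psi(t)$ | $\Psi_\kappa^{-1}(e)$ |
|---|---|---|---|
| Hinge | $(1+\alpha)_+$ | $t$ | $e$ |
| Square | $(1+\alpha)^2$ | $t^2$ | $\min\Big\{T-d+e,\ \frac{Te+\sqrt{e(d-e)(d-T^2)}}d\Big\}$ |
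| Exponential | $\exp(\alpha)$ | $1-\sqrt{1-t^2}$ | $\min\Big\{T-d+e,\ \frac{Te+\sqrt{e(d-e)(2d-d^2-T^2)}}d\Big\}$ |

*Table 1: Optimal inverse transforms, with $d=d_\kappa$ and $0\le e\le d$.*

Even the optimal bounds cannot be used on both sides at once. The tangent to $\kappa$ at zero gives
$$e_\kappa(h)\ge d_\kappa+\kappa'(0)\,\mathbb E[\theta h].$$
So the upper bound is below $T$ only if $\mathbb E[\theta h]<0$. Likewise, the lower bound is above $-T$ only if $\mathbb E[\theta h]>0$. Hence Corollary 2 never certifies $|\mathbb{RD}(f)|\le\tau$ for a tolerance $\tau<T$, and neither do the weaker bounds (1) and (2).

## 4 Two-sided Bounds and Their Optimality

The constraint-free criterion of Zhang, Wu and Wu (2018) says that all classifiers are fair when $T\le\tau$. To go beyond it, we restrict the quantity $T$ to a part of the population.

**Definition 2.** A *balanced subpopulation* is a measurable $q:\mathcal X\to[0,1]$ with $\mathbb E_Pq=\mathbb E_Qq$. The common value is its size. For $r\ge0$, let
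$$D(r)=\sup\Big\{\int_{\theta>0}q\,dw\ :\ q\text{ is balanced and has size at most }r\Big\}.$$
The distance of $f$ from the constant classifiers is
$$\rho(f)=\min_{y\in\{-1,1\}}\max\{P(f\ne y),\,Q(f\ne y)\}.$$

The function $D$ is nondecreasing and concave. It equals $T$ for $r\ge1$, and
$$Tr\le D(r)\le r\qquad(0\le r\le1),\tag{3}$$
where the lower bound comes from $q\equiv r$. In particular, $D$ is continuous.

We use the shifted hinge functions $\overline u(\alpha)=\max\{1+\alpha,0\}$ and $\underline u(\alpha)=\min\{1+\alpha,1\}$. They give three convex functionals:
$$R(h)=\mathbb E_P\overline u(h),\qquad\Delta^+(h)=\mathbb E_P\overline u(h)-\mathbb E_Q\underline u(h),\qquad\Delta^-(h)=\mathbb E_Q\overline u(h)-\mathbb E_P\underline u(h).$$

**Theorem 3.** *If $f$ agrees with $h$, then*
$$-D(R(h))-\big(\Delta^-(h)\big)_+\ \le\ \mathbb{RD}(f)\ \le\ D(R(h))+\big(\Delta^+(h)\big)_+.$$

This leads to the following formulation, where $\mathbb L_\phi$ is a convex classification loss and $\mathcal H$ is a convex class.

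**Problem Formulation 1.** *Given $c_1,c_2\ge0$, choose $r\ge0$ with $D(r)\le\min\{c_1,c_2\}$, and solve*
$$\min_{h\in\mathcal H}\mathbb L_\phi(h)\quad\text{subject to}\quad R(h)\le r,\quad\Delta^+(h)\le c_1-D(r),\quad\Delta^-(h)\le c_2-D(r).$$
*Every feasible $h$ satisfies $-c_2\le\mathbb{RD}(\operatorname{sign}h)\le c_1$.*

The problem is convex, and it is feasible whenever $\mathcal H$ contains the constant $-1$. For classifiers that accept most individuals, we apply the constraints to $-h$ and interchange $c_1$ and $c_2$.

Next, we compare Theorem 3 with all other choices of group-wise convex surrogates.

**Definition 3.** A *convex system* is a finite list of constraints
$$J_j(h)=\mathbb E_P\,\ell_j^+(h)+\mathbb E_Q\,\ell_j^-(h)<\beta_j,\qquad j=1,\dots,k,$$
where each $\ell_j^\pm:\mathbb R\to\mathbb R$ is convex. A predictive function is *feasible* if these expectations are finite and satisfy the constraints. The system *admits* $f$ if $f=\operatorname{sign}(h)$ for some feasible $h$. It *certifies* an interval if the interval contains the risk difference of every admitted classifier.

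The functions and thresholds may be tailored to the distribution and to $f$. No smoothness, monotonicity or symmetry is assumed. The definition includes the $\kappa,\delta$-constraints and the covariance constraints of Zafar et al. (2017).

**Theorem 4.** *Suppose a convex system of $k$ constraints admits $f$ and certifies $[-c_2,c_1]$, where $c_1,c_2\ge0$.*

(i) *If $P$ and $Q$ are atomless, then*
$$c_1+c_2\ \ge\ D(\rho(f))\ \ge\ T\rho(f).$$

(ii) *If $\mathcal X$ is finite and $\omega=\max_x|w(\{x\})|$, then $c_1+c_2\ge D(\rho(f))-2k\omega$.*

*The first inequality of* (i) *is sharp for all $c_1,c_2\ge0$ with $c_1+c_2\le1/2$. Part* (i) *also holds for non-strict constraints that have a strictly feasible point.*

Theorems 3 and 4 together determine what convex systems can certify.

**Corollary 5.** *Let $P$ and $Q$ be atomless. Let $\tau^*(f)$ be the infimum of all $\tau$ for which some convex system admits $f$ and certifies $[-\tau,\tau]$. Then, for every classifier $f$,*
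$$\max\Big\{|\mathbb{RD}(f)|,\ \tfrac12D(\rho(f))\Big\}\ \le\ \tau^*(f)\ \le\ |\mathbb{RD}(f)|+D(\rho(f)).$$
*The three constraints of Theorem 3 approach the right-hand side, which is at most $3\tau^*(f)$.*

Theorem 4 concerns guarantees that hold for every predictive function, as the bounds of Section 3 do. It does not cover guarantees specific to a restricted class, or constraints that use the label $Y$. For example, if $Y=f(X)$ and $\mathbb{RD}(f)=0$, then a hinge classification loss below $\tau\min\{p,1-p\}$ certifies $[-\tau,\tau]$.

## 5 Examples

**One-sided bounds.** Take the square surrogate with $T=0.5$, $d_\kappa=0.3$ and $e_\kappa(h)=0.1$. The upper bounds on $\mathbb{RD}(f)$ from (1), from the square-loss analogue of (2), and from Corollary 2 are approximately $0.132$, $0.058$ and $0.044$. Only the last meets the threshold $0.05$.

**Two-sided bounds.** Let $\mathcal X$ consist of two regions with constant densities and $(P,Q)$-masses $(0.6,0.4)$ and $(0.4,0.6)$. Then $T=0.2$ and $D(r)=0.2r$ on $[0,1]$. At $\tau=0.05$, neither the constraint-free criterion nor Corollary 2 certifies any classifier. Theorem 3 certifies every exactly fair classifier whose acceptance rate is below $25\%$ or above $75\%$.

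**Informative features.** Zhang, Wu and Wu (2018) report $T=0.967$ for the Adult data. Consider an atomless population with this value. By Theorem 4, any classifier that a convex system certifies at $\tau=0.05$ gives the same decision to more than $89\%$ of each group.

## 6 Related Work

Surrogate fairness constraints were studied by Goh et al. (2016), Zafar et al. (2017), and Zhang, Wu and Wu (2018), whose framework and convex–concave pairing we use. Lohaus, Perrot and von Luxburg (2020) show that several relaxations fail, and propose a different procedure with a fairness guarantee. Bendekgey and Sudderth (2021) prove degeneracy for particular surrogates. Theorem 4 applies to all group-wise convex surrogates and has a matching bound for every atomless distribution. Kim et al. (2022) and Yao et al. (2024) obtain guarantees with non-convex surrogates. Song et al. (2026) calibrate a regularized objective that combines loss and unfairness.

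Theorem 1 builds on Bartlett, Jordan and McAuliffe (2006), whose bound is optimal when only the excess surrogate risk is known. The closest refinement is that of Yang et al. (2024). We share their idea of splitting the space according to agreement with the optimal rule. Fixing several functionals and finding the exact range of another is in the spirit of Harremoës and Vajda (2011). Bounding a probability by a hinge function is standard for chance constraints (Nemirovski and Shapiro 2006). The proof of Theorem 4 uses two classical tools: Lyapunov's convexity theorem and the mean-preserving transfers of majorization theory.

## 7 Conclusions

We obtained (1) the optimal one-sided surrogate bounds on the risk difference, (2) a two-sided bound with a feasible convex formulation, and (3) a sharp limit on all group-wise convex systems. The last two determine the certifiable tolerance of each classifier within a factor of three. Its exact value, and the estimation of $D$ from samples, are left open.

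## Appendix A: Proof of Theorem 1

We have $\mathbb{RD}_\delta(h)=-\mathbb{RD}_{\tilde\kappa}(-h)$ and $\mathbb{RD}(-f)=-\mathbb{RD}(f)$. It therefore suffices to treat $\kappa$, and we drop the subscript. Since $\psi$ is convex and $\psi(0)=0$, we have $\psi(t)\le t\psi(1)$, and $m\psi(b/m)$ is nonincreasing in $m$. Write $m^*=1-a/t^*$.

**Part (i).** Let $U=|\theta|$ and $W=\{\theta f>0\}$. Then $\mathbb E[U;W]=b$ and $\mathbb E[U;W^c]=a$. On $W$ we have $\theta h\ge0$, so $C_\theta(h)\ge\kappa(\theta h)\ge\kappa(0)$. Hence
$$e(h)=\mathbb E\big[C_\theta(h)-\inf_\alpha C_\theta(\alpha)\big]\ge\mathbb E[\psi(U);W].$$

If $t^*=1$, the right-hand side equals $d-\mathbb E[\psi(U);W^c]\ge d-a\psi(1)=\Psi(b)$.

If $t^*<1$, then $a>0$ and $F_b(t^*)=d$. Let $m=M(W)$ and $t=a/(1-m)\in(0,1]$. Jensen's inequality on $W$ and $W^c$ gives
$$d\ge m\psi(b/m)+(1-m)\psi(t).$$
Thus either $t<T$ or $F_b(t)\le d$. In both cases $t\le t^*$, so $m\le m^*$. It follows that
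$$\mathbb E[\psi(U);W]\ge m\psi(b/m)\ge m^*\psi(b/m^*)=\Psi(b).$$

**Part (ii).** We construct a set $W$ and a variable $U$ on a finite probability space.

- If $t^*<1$, give $W$ mass $m^*$. Set $U=b/m^*$ on $W$ and $U=t^*$ elsewhere.
- If $t^*=1$, give $W^c$ mass $a$ and set $U=1$ there. On $W$, mix the constant law and the Bernoulli law of mean $b/(1-a)$. As the mixing weight varies, $\mathbb E\psi(U)$ runs from $F_b(1)\le d$ to $T\psi(1)\ge d$. Choose the weight that gives $d$.

Sets of mass zero are omitted. In both cases,
$$\mathbb EU=T,\qquad\mathbb E\psi(U)=d,\qquad\mathbb E[U;W]=b,\qquad\mathbb E[\psi(U);W]=\Psi(b).$$

Add an independent uniform sign $\xi$ and put $\theta=\xi U$. This defines $P$ and $Q$, which may be combined with any $p$. On $W$ take $h=\varepsilon\xi$. Elsewhere take an $\varepsilon$-minimizer of $C_\theta$. For small $\varepsilon$, this minimizer has $\theta h<0$ wherever $\theta\ne0$. Then $\mathbb{RD}(\operatorname{sign}h)=2b-T$, and $e(h)\to\Psi(b)$ as $\varepsilon\downarrow0$.

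**Part (iii).** Since $F_b(t^*)\le d$ and $m^*\le1-a\le1$,
$$\Psi(b)\ge m^*\psi(b/m^*)\ge(1-a)\psi\big(b/(1-a)\big)\ge\psi(b).\tag{4}$$

The quantities $T,d,b,e$ are linear under mixtures of instances on disjoint spaces, so (ii) shows that $\Psi$ is convex. Near-minimizers of $\mathbb{RD}_\kappa$ give $\Psi(0)=0$, and the definition gives $\Psi(T)=d$. Therefore
$$\max\{\psi(b),\,d-a\psi(1)\}\le\Psi(b)\le bd/T.$$
Together with convexity, this proves that $\Psi$ is continuous and strictly increasing.

Now let $\psi$ be strictly convex, $T<1$ and $0<b<T$. The last inequality of (4) is strict. The first is strict if $F_b(1)<d$, and the second is strict if $F_b(1)>d$. Finally, for $m=1-T+b$ and $s>0$,
$$(m+s)\psi\Big(\frac{b+s}{m+s}\Big)<m\psi(b/m)+s\psi(1).$$
So $F_b(1)$ is strictly decreasing in $b$, and it equals $d$ at most once. ∎

**Derivation of Table 1.** For the hinge function, $d=T$ and $\Psi(b)=b$. For the other two, let $0<b<T$ and $e=\Psi(b)$. Apply Jensen's inequality to the instance in (ii), with $m=M(W)$.

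- The square function gives $m\ge b^2/e$ and $1-m\ge a^2/(d-e)$.
- The exponential function gives $2m\ge b^2/e+e$ and $2(1-m)\ge a^2/(d-e)+d-e$.

Adding yields $b^2/e+a^2/(d-e)\le K$, with $K=1$ and $K=2-d$ respectively. Equivalently,
$$(db-Te)^2\le e(d-e)(Kd-T^2).$$
Here $db-Te\ge0$, and equality holds in the display if $t^*<1$. We also have $b\le T-d+e$, with equality if $t^*=1$. So $b$ is the minimum stated in the table.

## Appendix B: Proof of Theorem 3

Let $q$ be $1+h$ clipped to $[0,1]$. Then $\mathbb 1_{f=1}\le q$ and $\underline u(h)\le q\le\overline u(h)$. Put
$$t_+=\int_{\theta>0}q\,dw,\qquad t_-=-\int_{\theta<0}q\,dw.$$
It follows that
$$-t_-\le\mathbb{RD}(f)\le t_+,\qquad-\Delta^-(h)\le t_+-t_-\le\Delta^+(h).$$

Scale $q$ down on one of $\{\theta>0\}$ and $\{\theta<0\}$ until $t_+$ and $t_-$ agree. The result is balanced and has size at most $\mathbb E_Pq\le R(h)$. Hence $\min\{t_+,t_-\}\le D(R(h))$. The theorem follows from $t_\pm=\min\{t_+,t_-\}+(t_\pm-t_\mp)_+$. ∎

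## Appendix C: Proof of Theorem 4

We use Lyapunov's theorem (Lyapunov 1940; Dvoretzky, Wald and Wolfowitz 1951) in the following form. For finite atomless signed measures $\mu_1,\dots,\mu_n$ and a measurable $q$ with values in $[0,1]$, some set $E$ satisfies $\mu_i(E)=\int q\,d\mu_i$ for all $i$.

Write $v(E)=(P(E),Q(E))$, and compare vectors coordinatewise. In the atomless case, for each $s\in[0,1]$, every set $E$ has a subset with mass vector $s\,v(E)$. We call it a *slice* of fraction $s$. Null sets are ignored.

### Part (i)

Let $\rho=\rho(f)$. Fix a balanced $q$ of size at most $\rho$, and put $t=\int_{\theta>0}q\,dw$. By (3), it suffices to prove $c_1+c_2\ge t$, and we may assume $t>0$. Apply Lyapunov's theorem to $P$, $Q$ and the restriction of $w$ to $\{\theta>0\}$. This gives sets $A\subset\{\theta>0\}$ and $B\subset\{\theta<0\}$ such that, with $N=A\cup B$,
$$w(A)=-w(B)=t,\qquad P(N)=Q(N)\le\rho.$$

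Let $h$ be feasible with $\operatorname{sign}h=f$. Approximate $h$ pointwise by simple functions lying between $0$ and $h$. Their losses are at most $\max\{\ell_j^\pm(0),\ell_j^\pm(h)\}$. By the reverse Fatou lemma, one of them, $h_0$, is feasible.

Ties can be broken freely. If $g$ is simple and feasible, then
$$\{g>0\}\subset E\subset\{g\ge0\}\quad\Longrightarrow\quad-c_2\le w(E)\le c_1.\tag{5}$$
Indeed, adding a small positive constant on $E\cap\{g=0\}$ preserves feasibility.

**Step 1: an extremal function.** Partition $\mathcal X$ into finitely many cells on which $h_0$, $\mathbb 1_A$ and $\mathbb 1_B$ are constant. Let $V$ consist of $0$ and the values of $h_0$. Consider all functions $g$ obtained by dividing each cell into slices and assigning them values in $V$, subject to
$$J_j(g)\le J_j(h_0)\ \text{ for all }j,\qquad v(g>0)\le v(f=1),\qquad v(g<0)\le v(f=-1).\tag{6}$$
These conditions are linear in the fractions of the slices. They define a compact polytope, which is nonempty because $h_0$ satisfies them. Choose $g$ to maximize $M(g=0)$. Taking complements in (6) gives
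$$v(g\ge0)\ge v(f=1),\qquad v(g\le0)\ge v(f=-1).\tag{7}$$

Call the non-null slices *pieces*. A piece is positive, negative or zero according to the value of $g$ on it. The *slope* of a piece $E$ is $\sigma(E)=w(E)/(P(E)+Q(E))$, so $v(E)$ is proportional to $(1+\sigma(E),1-\sigma(E))$.

**Step 2: $g$ takes both signs.** We first exclude two configurations.

(a) Suppose a piece $E$ has value $\alpha\ne0$, and its slope lies weakly between those of pieces $E_1,E_2$, possibly equal, whose values $\alpha_1,\alpha_2$ have the sign opposite to $\alpha$. Then $v(E)=s_1v(E_1)+s_2v(E_2)$ with $s_1,s_2\ge0$.

For small $\varepsilon>0$, reset to zero a fraction $\varepsilon$ of $E$ and disjoint fractions $\varepsilon s_i|\alpha/\alpha_i|$ of the $E_i$. In each group, the old values integrate to zero over the reset set. By Jensen's inequality, no $J_j$ increases. So (6) is preserved while $M(g=0)$ grows, a contradiction.

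(b) Suppose a piece $E$ has value $\alpha\ne0$, and its slope lies strictly between those of a zero piece $E_0$ and a piece $E_1$ whose value $\alpha_1$ has the opposite sign. Then $v(E)=s_0v(E_0)+s_1v(E_1)$ with $s_0,s_1>0$.

Reset to zero a fraction $\varepsilon$ of $E$ and a fraction $\varepsilon s_1|\alpha/\alpha_1|$ of $E_1$. Give the value $\alpha$ to a fraction $\varepsilon s_0$ of $E_0$. The net effect on the two group laws of $g$ is to move mass $\varepsilon s_1v(E_1)$ from $\alpha$ to $0$, and mass $\varepsilon s_1|\alpha/\alpha_1|\,v(E_1)$ from $\alpha_1$ to $0$. The moved values again integrate to zero in each group, which gives the same contradiction.

By (a), the slopes of the positive and negative pieces span disjoint intervals. Interchanging the groups if necessary, assume that the positive pieces have the larger slopes. By (b),
$$\text{slopes of negative pieces}\ \le\ \text{slopes of zero pieces}\ \le\ \text{slopes of positive pieces}.$$
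There are three cases.

1. *All pieces of $G=\{g\ge0\}$ have nonnegative slope.* Then $P(G)\ge Q(G)$, so (7) gives $P(G)\ge\rho\ge P(A)$. Let $\lambda\ge0$ be the least ratio $w(E)/P(E)$ among the pieces of $G$. By the ordering, $w-\lambda P$ is nonnegative on the pieces of $G$ and nonpositive on the others. Since $A$ is a union of pieces,
$$w(G)-w(A)\ge\lambda\big(P(G)-P(A)\big)\ge0.$$
By (5), $c_1\ge t$.

2. *All pieces of $\{g\le0\}$ have nonpositive slope.* The same argument with $Q$, $-w$ and $B$ gives $w(g>0)=-w(g\le0)\ge t$. By (5), $c_1\ge t$.

3. *Neither condition holds.* Then all negative pieces have negative slope and all positive pieces have positive slope. Let $E$ be the union of the pieces of positive slope. It satisfies the hypothesis of (5) and contains $A$. Hence $c_1\ge w(E)\ge t$.

**Step 3: $g\le0$ everywhere or $g\ge0$ everywhere.** Let $Z=\{g=0\}$. By (7), $\max\{P(Z),Q(Z)\}\ge\rho$.

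We construct feasible simple functions $g_1,g_2$ with the same weak sign as $g$, and sets $E_i\subset\{g_i=0\}$, such that
$$w(E_1)-w(E_2)\ge t.\tag{8}$$
This suffices. If $g\le0$, apply (5) to $E_1$ and $E_2$. If $g\ge0$, apply it to their complements. Either way, $c_1+c_2\ge t$.

Start with $g_1=g_2=g$, $E_1=A\cap Z$ and $E_2=B\cap Z$. The left-hand side of (8) is then $t_0=w(A\cap Z)-w(B\cap Z)$. If $t_0\ge t$, we are done. Otherwise choose slices $A'\subset A\setminus Z$ and $B'\subset B\setminus Z$ with
$$w(A')=-w(B')=t-t_0.$$
Put $n=P(A'\cup B')=Q(A'\cup B')$ and $Z'=Z\setminus N$.

If $P(Z)\ge\rho$, then $P(Z')\ge P(N\setminus Z)\ge n$, and likewise for $Q$. So $\max\{P(Z'),Q(Z')\}\ge n$. Our goal is unchanged if we interchange the groups, the sets $A,B$, and the indices $1,2$. We may therefore assume
$$P(Z')\ge n,\qquad w(Z')\ge0.$$

Cut $A'$ and $B'$ into finitely many pairs $(A_i,B_i)$ such that $w(A_i)=-w(B_i)>0$ and $g$ is constant on each set. Choose disjoint slices $Z_i$ of $Z'$ with $P(Z_i)=P(A_i\cup B_i)$. For each $i$, we add at least $w(A_i)$ to the left-hand side of (8), making changes only in $A_i\cup B_i\cup Z_i$. Summing over $i$ then proves (8).

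If $w(Z_i)\ge w(A_i)$, add $Z_i$ to $E_1$.

Otherwise $0\le w(Z_i)<w(A_i)$. The ratio
$$\frac{(1-s)\,w(A_i)}{P(A_i)+sP(B_i)}$$
exceeds $w(Z_i)/P(Z_i)$ at $s=0$ and vanishes at $s=1$. So it equals $w(Z_i)/P(Z_i)$ for some $s\in(0,1]$. Let $B_i^*$ be a slice of $B_i$ of this fraction. The vector $v(A_i)+v(B_i^*)$ is proportional to $v(Z_i)$ and no larger. Hence some slice $Z_i^*\subset Z_i$ has
$$v(Z_i^*)=v(A_i)+v(B_i^*).\tag{9}$$

Let $\alpha$ and $\alpha'$ be the values of $g$ on $A_i$ and $B_i$. They have the same sign. Let $\gamma$ be the one of smaller absolute value. Define a *transfer* by subtracting $\gamma$ on $A_i\cup B_i^*$ and assigning the value $\gamma$ on $Z_i^*$. For every convex $\ell$,
$$\ell(\alpha-\gamma)+\ell(\gamma)\le\ell(\alpha)+\ell(0),$$
and the same holds for $\alpha'$. By (9), the transfer increases no $J_j$. It also preserves the weak sign.

- If $\gamma=\alpha$, make the transfer in $g_1$ and add $A_i$ to $E_1$. The gain is $w(A_i)$.
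- Otherwise, make the transfer in $g_2$, add $B_i^*$ to $E_2$, and add $Z_i^*$ to $E_1$. The gain is $w(Z_i^*)-w(B_i^*)=w(A_i)$.

This proves (i).

### Part (ii)

Extend the distribution to $\mathcal X\times[0,1]$ with an independent uniform coordinate. The extension is atomless, has the same $D$, and the system still admits $f$.

As in the derivation of (5), any classifier admitted on the extension is the sign of a feasible simple function. Describe that function by the fraction of each fiber $\{x\}\times[0,1]$ on which it takes each value. Maximize the risk difference over these fractions, holding the $k$ values $J_j$ fixed.

This linear program has $|\mathcal X|+k$ equations. At an optimal vertex, at most $k$ fibers therefore carry more than one value. Replace the values on each fiber by their mean. By Jensen's inequality, this gives a feasible function on $\mathcal X$, and the risk difference changes by at most $k\omega$.

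The same argument applies to the minimum. So the system certifies $[-c_2-k\omega,\,c_1+k\omega]$ on the extension, and (i) applies.

### Non-strict constraints

Let $h$ be feasible and $h_1$ strictly feasible. By Lyapunov's theorem, some set carries a fraction $\varepsilon$ of $P$, of $Q$, and of every loss integral of $h$ and $h_1$. Replacing $h$ by $h_1$ on this set gives a strictly feasible function and changes $\rho$ by at most $\varepsilon$. Apply (i) and let $\varepsilon\downarrow0$.

### Sharpness

Let $c=c_1+c_2\le1/2$. Take three intervals $X_+,X_0,X_-$ with constant densities and mass vectors
$$(1-c,\,0),\qquad(c,\,c_2),\qquad(0,\,1-c_2).$$
Let $f$ accept exactly $X_0$. Then $\rho(f)=c$. Slices of $X_+$ and $X_-$, together with (3), show that $D(c)=c$.

For $0<\varepsilon<1$, consider the system
$$\mathbb E_Q(1+h/\varepsilon)_+<c_2+2\varepsilon,\qquad\mathbb E_P(1+h)_++\mathbb E_Q(-h)_+<c+2\varepsilon.$$
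It admits $f$, through the values $-1$, $\varepsilon^2$ and $-\varepsilon$ on $X_+$, $X_0$ and $X_-$.

For any feasible $h$, the first constraint gives $\mathbb{RD}(\operatorname{sign}h)\ge-Q(h>0)>-c_2-2\varepsilon$. Since $(1+h)_++(-h)_+\ge1$, the second functional is at least
$$Q(X_0)+\int_{X_+\cup X_0}(1+h)_+\,dw\ \ge\ c_2+\mathbb{RD}(\operatorname{sign}h).$$
So the system certifies $[-c_2-2\varepsilon,\,c_1+2\varepsilon]$, whose length tends to $D(\rho(f))$. ∎

## Appendix D: Proof of Corollary 5

The lower bound follows from Definition 3 and Theorem 4(i).

For the upper bound, first suppose $\rho(f)=\max\{P(f=1),Q(f=1)\}$. Let $h=\varepsilon$ where $f=1$, and $h=-1$ elsewhere. This function satisfies the convex system
$$R(h)<\rho(f)+2\varepsilon,\qquad\Delta^\pm(h)<|\mathbb{RD}(f)|+2\varepsilon.$$
By Theorem 3, the system certifies the tolerance $D(\rho(f)+2\varepsilon)+|\mathbb{RD}(f)|+2\varepsilon$. Let $\varepsilon\downarrow0$.

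In the other case, take $h=-\varepsilon$ where $f=-1$ and $h=1$ elsewhere, and impose the same constraints on $-h$. ∎

## Appendix E: Other Fairness Notions

The proofs use only that $P$ and $Q$ are probability measures. Conditioning both on $Y=1$ gives all the results for equal opportunity, with the constraints averaged over these conditional laws. For equalized odds, Theorems 1 and 3 apply to each label separately. We do not claim Theorem 4 for systems that couple the two labels.
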